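# Hub Portfolios Without Margins: Sharp Stability of Spanning-Tree Selection and the Limits of Pairwise GFEVD

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the portfolio of the $k$ highest-degree stocks in a minimum spanning tree (MST) estimated from $W$ returns on $N$ stocks. We prove that it is stable without any margin between edge costs or between degrees. Suppose that every sample correlation may be changed by less than $\delta$ after the data are seen. The expected number of holdings that can be displaced is $O(k\delta\sqrt{W\log N})$, up to an exponentially small term, and this order is attained. The result allows degree ties, nonstationary and heavy-tailed returns, and $N$ exponential in $W$. It fails for closeness and betweenness centrality. We then determine when pairwise Generalized Forecast Error Variance Decomposition (GFEVD) can change the portfolio. For stationary Gaussian returns, fixed $k$ and $\log N=o(W^{1/3})$, GFEVD and Pearson correlation select the same stocks with probability tending to one whenever lag-one correlations are $o((W\log N)^{-1/4})$. The exponent $1/4$ is exact. GFEVD selection therefore ignores a range of lead–lag effects that a standard test detects.

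**Keywords:** Minimum Spanning Tree; Degree Centrality; Anti-Concentration; Variance Decomposition; Portfolio Selection.

**JEL Classification:** C32, C58, G11.

## 1. Introduction

A network portfolio is built in three stages. Dependence is measured for every pair of stocks, the resulting matrix is reduced to a spanning tree, and stocks are chosen by their position in the tree. The last two stages are discontinuous. A very small change in the matrix can replace an edge, and one replacement can change the holdings. To decide whether a richer dependence measure matters to an investor, we need to know how much of a change survives these two stages.

Lin, Liu and Rojas (2025) raise this question for pairwise GFEVD. They prove that the tree is preserved if the perturbation is below half its smallest replacement margin. They also prove that the portfolio is preserved if the degree gap at the cutoff exceeds twice the number of replaced edges. Neither condition holds in any of their 876 weekly comparisons, and the degree gap is zero on more than 60 percent of dates. Nevertheless, the portfolio survives in 194 comparisons, while the tree survives in none. Their equivalence between GFEVD and correlation is a population statement for cross-lag coefficients that are exactly zero. It leaves open how much lagged dependence is needed to affect an estimated portfolio.

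The first objective of this paper is a stability theory that needs no margins. We assume that each return contains an independent noise component and that the market is connected by nontrivial correlations. Theorem 1 shows that the portfolio then withstands, with high probability, every perturbation that is small relative to
$$
\frac{1}{k\sqrt{W\log N}}.
$$
The number of stocks enters only through a logarithm, and the degrees of the hubs do not enter at all.

The second objective is to show that this is the correct scale. Proposition 2 gives matching lower bounds. It also gives a market in which the tree, and its most central stock by closeness or betweenness, can be changed at the much smaller scale $1/(N\sqrt W)$. Stability therefore depends on the choice of centrality.

The third objective is to compare GFEVD with correlation. Let $\lambda$ be the largest absolute lag-one correlation. Theorem 2 and Corollary 1 bound the expected fraction of holdings on which the two methods differ by a constant times
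$$
\Big(\lambda^2+\frac{\log(NW)}{W}\Big)\sqrt{W\log N}.
$$
Proposition 3 shows that the resulting threshold $W^{-1/4}$ is exact. Lagged dependence becomes detectable much earlier, at $W^{-1/2}$.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 considers their implications and limits. All proofs are in Appendix A.

## 2. Related Literature

### 2.1 Financial Trees and Their Stability

Correlation trees were introduced to finance by Mantegna (1999). Their persistence was studied empirically by Onnela et al. (2003), and that of their degrees by Miccichè et al. (2003). Tumminello et al. (2007) and Kalyagin, Koldanov and Koldanov (2021) assess the reliability of estimated trees. Pozzi, Di Matteo and Aste (2013) use network position to select stocks. The GFEVD is due to Pesaran and Shin (1998), and its network interpretation to Diebold and Yilmaz (2014).

The available guarantees rely on separation. This is true of deterministic sensitivity analysis (Tarjan, 1982), of error exponents for tree recovery (Tan et al., 2011), and of the results of Lin, Liu and Rojas (2025). We compare the sample tree with its own perturbations, so the population tree need not even be unique.

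### 2.2 Anti-Concentration and Smoothed Analysis

Our model of arbitrary data plus independent noise follows Spielman and Teng (2004). Isolation lemmas show that independent random weights separate the best solution of a discrete problem from the second best (Mulmuley, Vazirani and Vazirani, 1987; Beier and Vöcking, 2006). Israeli and Peled (2023) and Chatterjee and Ray (2024) study the stability of random spanning trees when independent inputs are resampled. Sample correlations do not have the independence used in isolation lemmas. When $N>2W+1$, they do not even have a joint density.

The closest probabilistic results are anti-concentration inequalities for Gaussian maxima (Chernozhukov, Chetverikov and Kato, 2015), for differences of maxima (Belloni, Fang and Shen, 2024), and for gaps between top order statistics (Shen, 2026). From this work we take the idea of summing over events of bounded total probability in place of a union bound. Bounding concentration by a small change of measure is also an established method (Chatterjee, 2019).

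These inequalities concern continuous scores. Tree degrees are integers, they tie with positive probability, and each depends on the whole matrix. To our knowledge, no margin-free bound has been available for selection by degree.

## 3. Theoretical Framework

### 3.1 Returns, Trees and Stock Selection

Consider $N\ge3$ stocks observed on days $s=1,\dots,W$. For $x,y\in\mathbb R^W$, let
$$
\langle x,y\rangle=\frac1W\sum_s(x_s-\bar x)(y_s-\bar y)
$$
be the sample covariance. Write $\hat\rho_{ij}$ for the sample correlation of the return vectors $r_i$ and $r_j$.

Returns have the form
$$
r_{i,s}=m_{i,s}+\sigma_{i,s}z_{i,s},\qquad 0\le\sigma_{i,s}\le1, \tag{3.1}
$$
where the $z_{i,s}$ are independent standard normal variables and $m,\sigma$ are fixed arrays. Each stock may be measured in its own units. Define
$$
\nu_{ij}=\frac1W\sum_s\sigma_{i,s}\sigma_{j,s},\qquad
\Gamma_{ij}=\langle m_i,m_j\rangle+\nu_{ii}\mathbf 1\{i=j\},\qquad
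\rho_{ij}=\frac{\Gamma_{ij}}{\sqrt{\Gamma_{ii}\Gamma_{jj}}}.
$$

**Assumption A.** There are constants $K\ge1$ and $\rho_0>0$ such that:

1. $\Gamma_{ii}\le K$ and $\nu_{ij}\ge1/K$ for all $i,j$.
2. The pairs with $|\rho_{ij}|\ge\rho_0$ form a connected graph on all $N$ stocks.
3. $W\ge C_0\log N$, where $C_0$ is sufficiently large in terms of $K$ and $\rho_0$.

The first condition requires a nonnegligible amount of idiosyncratic noise. The second holds, for example, when every stock has substantial exposure to a market factor. Neither prevents all the $\rho_{ij}$ from being equal.

If $m$ and $\sigma$ are random and independent of $z$, the results apply conditionally on the event that Assumption A holds. The array $m$ can then contain any factors, jumps, lagged effects and structural breaks. Idiosyncratic variance in excess of one can be moved into $m$, so Student-$t$ shocks and exogenous stochastic volatility are also covered.

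Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $\rho_0$ and may change from line to line. We write
$$
\ell=\sqrt{W\log N}.
$$

The absolute Pearson MST, denoted by $T$, is a maximum spanning tree for the weights $|\hat\rho_e|$. Let $g_i(T)$ be the degree of stock $i$. Stocks are ranked by degree, with ties broken by a fixed ordering, and $S_k(T)$ is the set of the first $k$.

### 3.2 Selection Stability Without Margins

Let $\mathcal T_\delta$ be the set of trees that are maximum spanning trees for some weights $w'$ with $\max_e\big|w'_e-|\hat\rho_e|\big|<\delta$. Define
$$
L_k(\delta)=k-\Big|\bigcap_{T'\in\mathcal T_\delta}S_k(T')\Big|,
\qquad
M(\delta)=\max_{T'\in\mathcal T_\delta}|T'\setminus T|.
$$
Thus $L_k(\delta)$ counts the holdings that some perturbation can displace, and $M(\delta)$ is the largest possible number of edge replacements. The perturbation may depend on the data in any way.

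**Theorem 1 (Margin-free stability).** *Under Assumption A, for every $1\le k<N$ and $\delta>0$,*
$$
\mathbb E L_k(\delta)\le Ck\,\delta\ell+e^{-cW},
\qquad
\mathbb E M(\delta)\le CN\delta\ell+e^{-cW}. \tag{3.2}
$$
*In particular, all trees in $\mathcal T_\delta$ select the same $k$ stocks with probability at least $1-Ck\delta\ell-e^{-cW}$.*

*The same bounds hold for the $k$ lowest-degree stocks. They hold for the signed Pearson tree if the pairs with $\rho_{ij}\ge\rho_0$ form a connected graph.*

The idea is to shrink the noise of one stock by a fraction of order $\delta$. This strengthens all of its relevant edges at once, by enough to outweigh any $\delta$-perturbation. It changes the distribution of the data by only about $\delta\sqrt W$, however many edges are involved. A stock that can be selected is therefore almost as likely to be selected robustly, and the selection probabilities sum to $k$ rather than $N$.

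The obstacle is that a stronger edge also helps its other endpoint, which may be a competitor. We handle this in two steps. A tournament argument shows that only $O(k)$ stocks, on average, can reach the portfolio under perturbations as large as $c/\ell$. We then show that edges between these stocks are rarely close to entering or leaving the tree.

Stability can also be checked in a given sample. Let $\mathbf 1_i$ be the indicator vector of the edges incident to $i$.

**Proposition 1 (A certificate that is exact up to a factor of two).** *For $a\in S_k(T)$ and $b\notin S_k(T)$, let $T^{ab}$ be a maximum spanning tree for $|\hat\rho|-2\delta(\mathbf 1_a-\mathbf 1_b)$. If $a$ outranks $b$ in $T^{ab}$ for all such pairs, then $L_k(\delta)=0$. Otherwise, $L_k(\delta')\ge1$ for every $\delta'>2\delta$.*

This statement is deterministic and holds for any edge weights. It requires $k(N-k)$ tree computations and remains informative when the cutoff is tied.

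### 3.3 Sharpness and the Choice of Centrality

**Proposition 2 (Lower bounds).** *Let $N\ge4$ and $W\ge C_0\log N$. Each of the following holds in some market satisfying Assumption A with $K=10$ and $\rho_0=1/20$.*

*(a) Given $2\le k\le\sqrt N$, for all $\delta>0$,*
$$
\mathbb EL_k(\delta)\ge ck\min\{1,\delta\ell\}-e^{-cW},
\qquad
\mathbb P(L_k(\delta)\ge1)\ge c\min\{1,k\delta\ell\}-e^{-cW}.
$$

*(b) For all $\delta>0$, $\mathbb EM(\delta)\ge cN\min\{1,\delta\ell\}-e^{-cW}$.*

*(c) Suppose that $N\to\infty$ through odd integers and $N\delta\sqrt W\to\infty$. With probability tending to one, the stock with the highest closeness is not the same in all trees of $\mathcal T_\delta$. The same is true for betweenness. Both centralities are computed in the unweighted tree.*

Parts (a) and (b) match (3.2), including the logarithm. Part (c) separates degree from the other two centralities. In the range
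$$
\frac1{N\sqrt W}\ll\delta\ll\frac1{k\sqrt{W\log N}},
$$
the degree portfolio is stable in every market satisfying Assumption A. The tree, and selection by closeness or betweenness, can be unstable throughout this range.

### 3.4 GFEVD–Correlation Equivalence in Finite Samples

For each pair of stocks, fit a bivariate VAR(1) with an intercept by least squares. Let $\hat A$ be the coefficient matrix and $\hat\Sigma$ the residual covariance. For a horizon $H\ge1$, the normalized GFEVD shares are
$$
\omega_{b\to a}=\frac{V_{ab}}{V_{a1}+V_{a2}},
\qquad
V_{ab}=\hat\Sigma_{bb}^{-1}\sum_{h=0}^{H-1}\big[(\hat A^h\hat\Sigma)_{ab}\big]^2. \tag{3.3}
$$
Lin, Liu and Rojas use the cost $1-\omega_e$, where $\omega_e$ is the larger of the two cross shares. We allow any $\omega_e$ between the two shares, which also covers their alternative rules. Let $T^G$ be the resulting MST and let
$$
O_k=\frac{|S_k(T^G)\cap S_k(T)|}{k}
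$$
be the selection overlap.

Put $x_{i,s}=(r_{i,s}-\bar r_i)/\sqrt{W\langle r_i,r_i\rangle}$, and define
$$
\hat\lambda=\max_{i,j}\Big|\sum_{s=2}^Wx_{i,s}x_{j,s-1}\Big|,
\qquad
\hat\varepsilon=\hat\lambda^2+\max_i\max\{x_{i,1}^2,x_{i,W}^2\}.
$$
Here $\hat\lambda$ is the largest absolute sample lag-one correlation. The second term accounts for the observation that the regression loses at each end of the window.

**Theorem 2 (Portfolio equivalence).** *Under Assumption A, for every horizon $H$, every $1\le k<N$ and every $\varepsilon>0$,*
$$
\mathbb E(1-O_k)\le C\varepsilon\ell+\mathbb P(\hat\varepsilon>\varepsilon)+e^{-cW},
$$
$$
\mathbb P\big(S_k(T^G)\ne S_k(T)\big)\le Ck\varepsilon\ell+\mathbb P(\hat\varepsilon>\varepsilon)+e^{-cW}.
$$

Lagged dependence enters (3.3) only at second order, so GFEVD perturbs the correlations by $O(\hat\varepsilon)$. This perturbation is computed from the same data as the tree. It is therefore essential that Theorem 1 covers all perturbations simultaneously.

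To obtain explicit rates, consider a stationary Gaussian market with unit variances. Normalize its spectral density matrix $f$ so that standard white noise has $f=I$. Call the market *regular* if $f\succeq I/K$ and $f_{ii}\le K$ at all frequencies, and if its population correlations satisfy the second condition of Assumption A. Strong common factors are allowed. Let
$$
\lambda=\max_{i,j}|\operatorname{Corr}(r_{i,s},r_{j,s-1})|.
$$

**Corollary 1 (Weak predictability and rolling windows).** *In a regular market with $W\ge C_0\log N$,*
$$
\mathbb E(1-O_k)\le C\Big(\lambda^2+\frac{\log(NW)}W\Big)\sqrt{W\log N}. \tag{3.4}
$$
*If the window moves forward by $h$ days, the expected fraction of Pearson holdings that are replaced is at most*
$$
C\log(NW)\sqrt{\frac{h+\log(NW)}W}. \tag{3.5}
$$

For fixed $k$, the two methods therefore select the same stocks with probability tending to one if $\log N=o(W^{1/3})$ and $\lambda=o((W\log N)^{-1/4})$. On that event, their equal-weight portfolios coincide, and so do their inverse-VaR portfolios.

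**Proposition 3 (The exponent $1/4$ is exact).** *Fix $H$ and use the larger of the two cross shares. If $\lambda\to0$ and $\lambda W^{1/4}\to\infty$, there are regular markets with $N=4$, with fixed $K$ and $\rho_0$, and with largest lag-one correlation $\lambda$, such that*
$$
\mathbb P\big(S_2(T^G)\ne S_2(T)\big)\to1.
$$

For fixed $N$, consider the range $W^{-1/2}\ll\lambda\ll W^{-1/4}$. A test based on sample lag correlations detects the dependence with probability tending to one. Yet GFEVD selects exactly the Pearson portfolio with probability tending to one.

## 4. Discussion and Conclusion

The results say when the additional information in pairwise GFEVD reaches the portfolio. Apart from logarithmic factors, this requires lag correlations of order $W^{-1/4}$. The requirement has an economic meaning. With centered Gaussian returns, holding one stock in proportion to the previous return of another has a one-period Sharpe ratio of $\lambda/\sqrt{1+\lambda^2}$ for the best pair, before costs. In large samples, GFEVD can change the holdings only when such direct trading opportunities are far above the detection threshold.

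The results also affect the interpretation of persistent hubs. Bound (3.5) applies to serially independent, equicorrelated returns, for which the population has no hubs. Estimated hubs still persist whenever $h+\log(NW)=o(W/\log^2(NW))$. Persistence across overlapping windows is therefore not, by itself, evidence of economic centrality.

Two findings of Lin, Liu and Rojas are consistent with this account. Their median number of nearly tied edges rises from 5 to 51 when the perturbation radius is multiplied by ten, in line with linear growth in $\delta$. Their edge Jaccard indices between GFEVD and Pearson are 0.486, 0.676 and 0.813 for three window lengths, close to the week-to-week indices of 0.505, 0.685 and 0.815. When $\lambda=O(W^{-1/2})$, our bounds on both of these perturbations are of order $1/W$, up to logarithms. These comparisons are descriptive and are not tests.

Several limits remain. The constants are not optimized, and we make no numerical claim for $N=451$ and $W=250$. Proposition 1 is the appropriate tool for a particular sample. The noise in (3.1) must be independent of $m$ and $\sigma$. The logarithms in Corollary 1 are not shown to be sharp. Finally, the equivalence concerns pairwise models, and it gives no conclusion for strongly persistent series such as volatilities.

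## Appendix A. Proofs

For edge vectors, $\|\cdot\|$ is the maximum norm. "Maximum tree" means maximum spanning tree. Since $W\ge C_0\log N$, fixed powers of $N$ can be absorbed into $e^{-cW}$.

### A.1 Two Lemmas

Consider a connected graph with weights $w$. For an edge $e$, define its gap by
$$
\kappa_e(w)=w_e-\max_P\min_{f\in P}w_f,
$$
where $P$ ranges over paths that join the endpoints of $e$ and avoid $e$. Set $\kappa_e=+\infty$ if there is no such path.

By the cut and cycle properties, $e$ belongs to every maximum tree if $\kappa_e>0$ and to none if $\kappa_e<0$. A change $u$ in the weights changes a finite gap by at most $2\|u\|$.

The first lemma records standard properties of the greedy algorithm.

**Lemma 1 (Exchanges).**

*(a) Fix $u$. For $w$ outside a finite union of hyperplanes, the maximum trees for $w$ and $w+u$ are unique and are linked by a sequence of exchanges. Each exchange replaces an edge $f$ by an edge $e$ with $u_e>u_f$, and both $\kappa_e$ and $\kappa_f$ vanish at some point of the segment from $w$ to $w+u$.*

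*(b) Let $T_1,T_2$ be maximum trees for $w,w+u$. Suppose that an edge vector $\psi$ satisfies $u_e>u_f$ whenever $\psi_e>\psi_f$. Then*
$$
\sum_{e\in T_2}\psi_e\ge\sum_{e\in T_1}\psi_e.
$$

*Proof.* Outside finitely many hyperplanes, the lines $\theta\mapsto w_e+\theta u_e$ take distinct values at $0$ and at $1$, and different pairs cross at different times. The order of the edges then changes by adjacent transpositions.

In Kruskal's algorithm, such a transposition either leaves the tree unchanged or replaces the overtaken edge by the overtaking edge. In the second case both trees are maximal at the crossing, so both gaps vanish. This proves (a).

For (b), add a small multiple of the indicator of $T_1$ to $w$, and of the indicator of $T_2$ to $w+u$. Both trees become unique, and the strict inequalities are preserved. After a smaller common translation, (a) applies. Each exchange has $u_e>u_f$, and hence $\psi_e\ge\psi_f$. ∎

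Now let $\mathcal E_0=\{e:|\rho_e|\ge\rho_0/2\}$. This is a deterministic connected graph. On it, define the almost surely finite weights
$$
w_e(z)=\log|\hat\rho_e|.
$$

**Lemma 2 (Shifts).** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le e^{-cW}$ on which, for all pairs $e$,*
$$
|\hat\rho_e-\rho_e|\le\rho_0/10,\qquad|\hat\rho_e|\le1-c. \tag{A.1}
$$
*For $0<t\le c/\ell$, and for each vertex or edge $\alpha$ of $\mathcal E_0$, there is an invertible linear map $\Theta_\alpha$ of the noise array with the following properties. For $z\in\mathcal G$, write $u=w(\Theta_\alpha z)-w(z)$.*

1. *If $\alpha$ is a vertex $i$, then $u_f\in[0.9t,1.1t]$ for $f\ni i$, and $u_f=0$ otherwise. There is also a version with $u_f\in[-1.1t,-0.9t]$ for $f\ni i$.*
2. *If $\alpha$ is an edge $e$, then $|u_f-t\mathbf 1\{f=e\}|\le0.1t$ for all $f\in\mathcal E_0$.*
3. *If a family of events satisfies $\Theta_\alpha(A_\alpha\cap\mathcal G)\subseteq B_\alpha$, then*
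$$
\sum_\alpha\mathbb P(A_\alpha)\le\sum_\alpha\mathbb P(B_\alpha)+Ct\ell\Big(1+\sum_\alpha\mathbb P(B_\alpha)\Big)+e^{-cW}. \tag{A.2}
$$

*Proof.* Let $y_{ab}=(\sigma_{a,s}z_{b,s})_{s\le W}$. For a small constant $\eta$, let $\mathcal G$ be the event that, for all $a,b,j$,
$$
|\langle r_a,r_j\rangle-\Gamma_{aj}|\le\eta,\qquad
|\langle y_{ab},r_j\rangle-\nu_{ab}\mathbf 1\{j=b\}|\le\eta,\qquad
|z_b|^2\le2W.
$$
The first two errors are sums of three kinds of terms: centered normal variables of variance at most $K/W$, averages of independent centered subexponential variables, and products of sample means of the noise. Gaussian tail bounds, Bernstein's inequality and a union bound give $\mathbb P(\mathcal G^c)\le CN^3e^{-cW}$.

By Cauchy–Schwarz, $|\rho_e|\le1-K^{-2}$. Since $\Gamma_{ii}\ge1/K$, (A.1) follows for small $\eta$.

*The effect on the weights.* Replace $z_a$ by $z_a+\theta z_b$, where $a=b$ is allowed. This replaces $r_a$ by $r_a+\theta y_{ab}$ and affects only the edges at $a$. For $f=\{a,j\}\in\mathcal E_0$,
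$$
u_f=\log\Big(1+\theta\frac{\langle y_{ab},r_j\rangle}{\langle r_a,r_j\rangle}\Big)
-\frac12\log\Big(1+\frac{2\theta\langle y_{ab},r_a\rangle+\theta^2\langle y_{ab},y_{ab}\rangle}{\langle r_a,r_a\rangle}\Big).
$$
We have $|\Gamma_{aj}|\ge\rho_0/(2K)$. Hence, on $\mathcal G$,
$$
u_f=\theta\nu_{ab}\Big(\frac{\mathbf 1\{j=b\}}{\Gamma_{aj}}-\frac{\mathbf 1\{a=b\}}{\Gamma_{aa}}\Big)+O(\eta|\theta|+\theta^2).
$$
For the vertex $a$, take $b=a$ and $\theta=-t\Gamma_{aa}/\nu_{aa}$. The opposite sign gives the negative version. For the edge $\{a,b\}$, take $\theta=t\Gamma_{ab}/\nu_{ab}$. In each case $|\theta|\le K^2t$. Properties 1 and 2 follow when $\eta$ and $c$ are small.

*The effect on probabilities.* For any event $E$, a change of variables gives $\mathbb P(\Theta_\alpha E)=\mathbb E[\mathbf 1_Ee^{-\Lambda}]$, where
$$
\Lambda=\theta\,z_a\cdot z_b+\tfrac12\theta^2|z_b|^2-W\mathbf 1\{a=b\}\log(1+\theta).
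$$
Put $\zeta=z_a\cdot z_b-W\mathbf 1\{a=b\}$. On $\mathcal G$,
$$
\Lambda\le|\theta||\zeta|+2\theta^2W\le Ct(|\zeta|+\ell).
$$
Bernstein's inequality gives $\mathbb P(|\zeta|>x)\le2\exp(-c\min\{x^2/W,x\})$. Since $W\ge\log N$, integration yields $\mathbb E(|\zeta|-C\ell)_+\le\ell/N^2$ for large $C$.

Using $1-e^{-\Lambda}\le\Lambda$ with $E=A_\alpha\cap\mathcal G$, we obtain
$$
\mathbb P(A_\alpha\cap\mathcal G)-\mathbb P(B_\alpha)\le Ct\ell\big(\mathbb P(A_\alpha)+N^{-2}\big).
$$
There are at most $N^2$ indices. Sum over them and rearrange, choosing $c$ so that $Ct\ell\le1/2$. This gives (A.2). ∎

### A.2 Proof of Theorem 1: Margin-Free Stability

We may assume that $\delta\ell$ is below a small constant, since otherwise the bounds are trivial.

On $\mathcal G$, any weights within $\delta\le\rho_0/10$ of $|\hat\rho|$ are at least $0.8\rho_0$ on a connected graph, at most $0.7\rho_0$ outside $\mathcal E_0$, and at least $0.3\rho_0$ on $\mathcal E_0$. Their maximum trees therefore lie in $\mathcal E_0$, and their logarithms on $\mathcal E_0$ are within $4\delta/\rho_0$ of $w$. It is thus enough to prove the theorem for the weights $w$ on $\mathcal E_0$.

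In the rest of this proof, $\mathcal T_\tau(w)$ is the set of trees in $\mathcal E_0$ that are maximal for some $w'$ with $\|w'-w\|<\tau$. Define the set of *candidates* by
$$
\mathcal C(\tau)=\bigcup_{T'\in\mathcal T_\tau(w)}S_{k+1}(T').
$$
This set increases with $\tau$. If the weights change by $u$, a candidate at radius $\tau$ remains a candidate at radius $\tau+\|u\|$.

**Step 1: There are few candidates.** Let $\tau_0=c/\ell$, with $c$ small enough that Lemma 2 allows $t=10\tau_0$. We claim that
$$
\mathbb E|\mathcal C(\tau_0)|\le Ck. \tag{A.3}
$$

Define a tournament on the stocks. For each pair $\{i,j\}$, compute a maximum tree for $w-5\tau_0(\mathbf 1_i+\mathbf 1_j)$, using a fixed rule for tied edges. The winner is whichever of $i,j$ ranks higher in that tree.

Let $B_i$ be the event that $i$ loses at most $k$ games. If $p$ stocks have this property, the games among them give $p(p-1)/2\le pk$. Hence $\sum_i\mathbf 1_{B_i}\le2k+1$.

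Let $A_i=\{i\in\mathcal C(\tau_0)\}$ and suppose that $z\in A_i\cap\mathcal G$. There are weights $w'$ within $\tau_0$ of $w$, with a maximum tree $T'$ in which at most $k$ stocks outrank $i$. Apply the shift at $i$ with $t=10\tau_0$. For $j\ne i$, the vector
$$
w+u-5\tau_0(\mathbf 1_i+\mathbf 1_j)-w'
$$
has entries in the following intervals:

| Edge | Value of $\mathbf 1_i-\mathbf 1_j$ | Interval |
|---|---|---|
| Contains $i$ but not $j$ | $1$ | $(3\tau_0,7\tau_0)$ |
| Contains both or neither | $0$ | $(-2\tau_0,2\tau_0)$ |
| Contains $j$ but not $i$ | $-1$ | $(-6\tau_0,-4\tau_0)$ |

Apply Lemma 1(b) with $\psi=\mathbf 1_i-\mathbf 1_j$. In the tree used for the shifted game, $g_i-g_j$ is at least its value in $T'$. After the shift, $i$ therefore beats every stock that it outranked in $T'$.

Thus $\Theta_i(A_i\cap\mathcal G)\subseteq B_i$, and (A.2) proves (A.3).

**Step 2: Edges between candidates rarely have small gaps.** For $0<\epsilon\le\tau_0/8$, define
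$$
Q(\tau)=\mathbb E\#\{e\subseteq\mathcal C(\tau):|\kappa_e|\le\epsilon\},
\qquad
F(\tau)=\mathbb E\#\{e\subseteq\mathcal C(\tau):\kappa_e>\epsilon\}.
$$
Here $e$ ranges over $\mathcal E_0$, and $e\subseteq\mathcal C(\tau)$ means that both endpoints are candidates. Both functions are nondecreasing. Edges with positive gaps form a forest, so $F(\tau_0)\le Ck$ by (A.3).

The shift at $e$ with $t=3\epsilon$ raises a finite gap $\kappa_e$ by at least $2.4\epsilon$. It moves every weight by less than $4\epsilon$. Consequently, (A.2) applies to
$$
A_e=\{e\subseteq\mathcal C(\tau),\ \kappa_e\ge-\epsilon\},
\qquad
B_e=\{e\subseteq\mathcal C(\tau+4\epsilon),\ \kappa_e>\epsilon\}.
$$
For $\tau+4\epsilon\le\tau_0$, it gives
$$
Q(\tau)\le F(\tau+4\epsilon)-F(\tau)+Ck\epsilon\ell+e^{-cW}.
$$
Let $J=\lfloor\tau_0/(4\epsilon)\rfloor\ge2$, and average over $\tau=4\epsilon j$ for $j=1,\dots,J-1$. The differences telescope, and $J-1\ge\tau_0/(12\epsilon)$. Since $Q$ is nondecreasing,
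$$
Q(4\epsilon)\le Ck\epsilon\ell+e^{-cW}. \tag{A.4}
$$

The same shift, without the restriction to candidates, gives
$$
\mathbb E\#\{e:|\kappa_e|\le\epsilon\}\le CN\epsilon\ell+e^{-cW}.
$$
If $T'\in\mathcal T_\delta(w)$, every edge of $T'\setminus T$ has $-2\delta\le\kappa_e(w)\le0$. Taking $\epsilon=2\delta$ proves the bound on $M(\delta)$.

**Step 3: Possible selection becomes robust selection.** Let $g_i^+(w)$ and $g_i^-(w)$ be the largest and smallest degrees of $i$ over $\mathcal T_\delta(w)$. Write $(d,i)\succ(d',j)$ if $d>d'$, or if $d=d'$ and $i$ precedes $j$ in the tie-breaking order.

Let $S_k^+(w)$ consist of the first $k$ stocks when they are ranked by $(g_i^+(w),i)$. By considering a tree in which a given stock attains its largest degree, we see that
$$
S_{k+1}^+(w)\subseteq\mathcal C(\delta). \tag{A.5}
$$

Set $\epsilon=13\delta$, and define two new families of events:

- $A_i$ is the event that $i\in S_k^+(w)$ and that $i$ lies on no edge $e\subseteq\mathcal C(4\epsilon)$ with $|\kappa_e|\le\epsilon$.
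- $B_i$ is the event that fewer than $k$ stocks $j\ne i$ satisfy $(g_j^+(w),j)\succ(g_i^-(w),i)$.

On $B_i$, stock $i$ is selected by every tree in $\mathcal T_\delta(w)$. Therefore
$$
\sum_i\mathbb P(A_i)\ge k-2Q(4\epsilon),
\qquad
0\le L_k(\delta)\le k-\sum_i\mathbf 1_{B_i}. \tag{A.6}
$$

Fix $z\in A_i\cap\mathcal G$. Apply the shift at $i$ with $t=5\delta$, and write $\tilde w=w+u$. We need two facts.

First,
$$
g_i^-(\tilde w)\ge g_i^+(w). \tag{A.7}
$$
Indeed, subtract any weights within $\delta$ of $w$ from any weights within $\delta$ of $\tilde w$. The difference exceeds $2.5\delta$ on edges at $i$ and is below $2\delta$ elsewhere. Lemma 1(b) applies with $\psi=\mathbf 1_i$.

Second, for $j\ne i$,
$$
g_j^+(\tilde w)>g_j^+(w)
\quad\Longrightarrow\quad
\{i,j\}\in\mathcal E_0\ \text{ and }\ |\kappa_{\{i,j\}}(w)|\le\epsilon. \tag{A.8}
$$
To see this, take a tree attaining $g_j^+(\tilde w)$. It is the unique maximum tree for $\tilde w+y$ for all $y$ in a nonempty open subset of $\{\|y\|<\delta\}$. Choose $y$ in this subset so that Lemma 1(a) applies from $w+y$ to $\tilde w+y$.

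The degree of $j$ starts at no more than $g_j^+(w)$, so some exchange increases it. The entering edge contains $j$. It also contains $i$, because $u_e>u_f\ge0$. Its gap vanishes at a point within $6.5\delta$ of $w$, which proves (A.8).

Now suppose that $\Theta_iz\notin B_i$. Consider the $k$ stocks other than $i$ that rank highest by $g^+(\tilde w)$. They belong to $S_{k+1}^+(\tilde w)$, and each satisfies $(g_j^+(\tilde w),j)\succ(g_i^-(\tilde w),i)$.

Since $i\in S_k^+(w)$, one of these stocks, say $j$, lies outside $S_k^+(w)$. By (A.7),
$$
(g_j^+(\tilde w),j)\succ(g_i^-(\tilde w),i)\succeq(g_i^+(w),i)\succ(g_j^+(w),j).
$$
Thus (A.8) applies. Moreover, (A.5) at $w$ and at $\tilde w$ shows that $i\in\mathcal C(\delta)$ and $j\in\mathcal C(6.5\delta)$ for the original weights. The edge $\{i,j\}$ contradicts the definition of $A_i$.

Hence $\Theta_i(A_i\cap\mathcal G)\subseteq B_i$. Combining (A.2), (A.4) and (A.6) gives
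$$
\mathbb EL_k(\delta)\le2Q(4\epsilon)+Ck\delta\ell+e^{-cW}\le Ck\delta\ell+e^{-cW}.
$$

**The two variants.** For signed correlations, use $\mathcal E_0=\{e:\rho_e\ge\rho_0/2\}$. The proof is otherwise unchanged.

For the lowest degrees, replace $g_i$ by $-g_i$, use the negative vertex shifts, and play the tournament with $w+5\tau_0(\mathbf 1_i+\mathbf 1_j)$. The vectors $\psi$ change sign. In (A.8), it is now the leaving edge that contains $j$. This edge also contains $i$, because $u_f<u_e\le0$, and its gap vanishes by Lemma 1(a). ∎

### A.3 Proof of Proposition 1: The Certificate

Subtract $|\hat\rho|-2\delta(\mathbf 1_a-\mathbf 1_b)$ from any weights within $\delta$ of $|\hat\rho|$. The difference is $2\delta(\mathbf 1_a-\mathbf 1_b)+y$ with $\|y\|<\delta$. Lemma 1(b) gives
$$
g_a(T')-g_b(T')\ge g_a(T^{ab})-g_b(T^{ab})\qquad\text{for all }T'\in\mathcal T_\delta.
$$
This proves the first claim.

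If $b$ outranks $a$ in $T^{ab}$, then $S_k(T^{ab})\ne S_k(T)$. Since $T^{ab}\in\mathcal T_{\delta'}$ for every $\delta'>2\delta$, the second claim follows. ∎

### A.4 Proof of Proposition 2: Lower Bounds

Take $\sigma\equiv1$. Unit vectors and orthogonality refer to $\langle\cdot,\cdot\rangle$ on centered vectors. Since $W\ge C_0\log N$, a random choice provides $N$ unit vectors with pairwise inner products at most $1/100$ in absolute value, all orthogonal to any two given vectors.

Outside an event of probability $e^{-cW}$, all sample variances and correlations are within $0.001$ of $\Gamma_{ii}$ and $\rho_{ij}$. The descriptions of trees below refer to this event.

**(a)** Let $v_1,\dots,v_{k-1}$ be nearly orthogonal as above, and orthogonal to a unit vector $v_0$. There is one *root*, with $m=3v_0$. The other stocks form $k-1$ groups. Group $a$ has one *satellite*, with $m=v_a/5$, and at least $\lfloor\sqrt N\rfloor$ *members*, each with $m=v_0+v_a/2$. This is possible because $(N-k)/(k-1)\ge\sqrt N$.

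The root–member correlation exceeds $0.63$, and correlations between members are below $0.56$. A satellite has correlation about $0.065$ with the members of its group, and below $0.04$ in absolute value with all other stocks.

The tree therefore joins the root to every member, and each satellite to the member of its group with which its sample correlation is largest. The set $S_k(T)$ consists of the root and these $k-1$ members. If the two largest correlations of a satellite differ by less than $\delta$, interchanging them displaces that group's selected member.

Condition on a satellite, and let $v$ be its normalized return vector. For the members of its group, consider
$$
Y=\frac{\langle v,r\rangle}{\max\{1,\langle r,r\rangle^{1/2}\}}.
$$
These variables are independent and identically distributed, and they equal the correlations on the event above. Each is a $W^{-1/2}$-Lipschitz function of the member's noise.

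If $D$ is the distribution function of $Y$, Gaussian isoperimetry gives $D(y+x/\sqrt W)\ge\Phi(\Phi^{-1}(D(y))+x)$ for $x\ge0$. Thus $Y$ has the law of a nondecreasing $W^{-1/2}$-Lipschitz function of a standard normal variable. The gap between its two largest copies is stochastically at most $W^{-1/2}(\xi_{(1)}-\xi_{(2)})$, where $\xi_{(1)}\ge\xi_{(2)}$ are the two largest values of a standard normal sample of the same size.

Given $\xi_{(2)}=y\ge0$, the probability that $\xi_{(1)}-\xi_{(2)}\ge x$ is
$$
\frac{1-\Phi(y+x)}{1-\Phi(y)}\le e^{-xy}.
$$
Also, $\mathbb P(\xi_{(2)}\ge c\sqrt{\log N})\ge c$. The gap is therefore below $\delta$ with probability at least $c\min\{1,\delta\ell\}$. These events are independent across groups, which proves both inequalities.

**(b)** Use the same construction with a single group, which has $\lfloor N/2\rfloor$ members and at least $N/4$ satellites. The preceding bound applies to each satellite. The interchanges concern disjoint edges, so one perturbation performs all of them.

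**(c)** Take $\lfloor(N-1)/5\rfloor$ satellites, and number the other stocks $1,\dots,P$. Choose nearly orthogonal unit vectors $v_0,\dots,v_P$, with each of $v_0$ and $v_P$ exactly orthogonal to all the others. Set $m_i=v_{i-1}+v_i$, and give each satellite $m=(v_0+v_P)/10$.

Consecutive stocks have correlation above $0.3$. A satellite has correlation about $0.057$ with stocks $1$ and $P$. All other correlations are below $0.02$ in absolute value. The tree is therefore the path $1,\dots,P$, with each satellite attached to one of its ends.

The unique stock with $(N-1)/2$ stocks on each side has the smallest total distance to the others, and hence the highest closeness. It also has the highest betweenness, namely $(N-1)^2/4$, since an endpoint has at most $(N-1)^2/5$. Moving one satellite to the other end changes this stock.

Condition on stocks $1$ and $P$, and let $q_1,q_P$ be their normalized return vectors. The two relevant correlations of a satellite differ by $\langle r,q_1-q_P\rangle/\langle r,r\rangle^{1/2}$. The numerators are independent normal variables with variance between $1/W$ and $4/W$. Their common mean is $O_p(W^{-1/2})$, because both $\langle m,q_1\rangle$ and $\langle m,q_P\rangle$ equal $1/(10\sqrt3)+O_p(W^{-1/2})$.

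When this mean is at most $B/\sqrt W$ in absolute value, each numerator lies in $(-\delta/2,\delta/2)$ with probability at least $c_B\min\{1,\delta\sqrt W\}$. The denominators exceed $1/2$. Let $N\to\infty$ and then $B\to\infty$. With probability tending to one, some satellite can be moved. ∎

### A.5 Proof of Theorem 2: Portfolio Equivalence

We may assume that $\varepsilon$ is below a small constant. Work on $\mathcal G\cap\{\hat\varepsilon\le\varepsilon\}$.

The shares (3.3) are unchanged if either series is shifted or rescaled, or if $\hat\Sigma$ is multiplied by a positive scalar. We may therefore fit the VAR to $x_s=(x_{i,s},x_{j,s})^\top$. These vectors satisfy $\sum_sx_s=0$ and $\sum_sx_sx_s^\top=R$, where $R$ is the sample correlation matrix of the pair.

The centered Gram matrices of the responses and the lags are
$$
G_{00}=R-\frac W{W-1}x_1x_1^\top,\qquad
G_{11}=R-\frac W{W-1}x_Wx_W^\top,
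$$
and their centered cross product is
$$
G_{01}=\sum_{s=2}^Wx_sx_{s-1}^\top-\frac{x_1x_W^\top}{W-1}.
$$
Thus $G_{00}$ and $G_{11}$ equal $R+O(\varepsilon)$, while $G_{01}=O(\sqrt\varepsilon)$. By (A.1), $R^{-1}$ is bounded. Hence
$$
\hat A=G_{01}G_{11}^{-1}=O(\sqrt\varepsilon),
\qquad
\hat\Sigma\propto G_{00}-G_{01}G_{11}^{-1}G_{01}^\top=R+O(\varepsilon).
$$
With this normalization of $\hat\Sigma$, the terms with $h\ge1$ in $V_{ab}$ sum to at most $C\sum_{h\ge1}\|\hat A\|_2^{2h}=O(\varepsilon)$, uniformly in $H$. Both cross shares, and therefore $\omega_e$, equal
$$
\frac{\hat\rho_e^2}{1+\hat\rho_e^2}+O(\varepsilon).
$$

By (A.1), $T^G$ lies in $\mathcal E_0$. On $\mathcal E_0$ we have $|\hat\rho_e|\ge0.4\rho_0$, so the increasing transformation
$$
w'_e=\sqrt{\omega_e/(1-\omega_e)}
$$
gives $w'_e=|\hat\rho_e|+O(\varepsilon)$. Put $w'_e=|\hat\rho_e|$ outside $\mathcal E_0$. Then $T^G$ is a maximum tree for $w'$.

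It follows that $T^G\in\mathcal T_{C\varepsilon}$ and $k(1-O_k)\le L_k(C\varepsilon)$. Theorem 1 and Markov's inequality complete the proof. ∎

### A.6 Proof of Corollary 1: Explicit Rates

We may take the means to be zero. The return process has the law of $m+K^{-1/2}z$, where $m$ is an independent stationary Gaussian process with spectral density $f-I/K$.

Any stretch of two series $r_i,r_j$ has a covariance matrix of operator norm at most $2K$. By Bernstein's inequality for Gaussian quadratic forms, a sum of $n$ consecutive lag-zero or lag-one products deviates from its mean by more than $C(\sqrt{nx}+x)$ with probability at most $2e^{-x}$. With the same probability bound, a window mean exceeds $C\sqrt{x/W}$ in absolute value, and a single return exceeds $C\sqrt x$. These statements also hold for $m$.

Apply them to $m$ with $x=cW$. Outside an event of probability $e^{-cW}$, Assumption A holds with constants $2K$ and $\rho_0/2$. We can therefore apply Theorems 1 and 2 conditionally on $m$.

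Next, apply them to $r$ with $x=C\log(NW)$. With probability at least $1-1/W$,
$$
\hat\varepsilon\le C\big(\lambda^2+\log(NW)/W\big).
$$
Theorem 2 now gives (3.4).

For (3.5), we may assume that $h\le W$. The raw second moments of the two windows differ by $W^{-1}$ times the difference of two sums of $h$ products with equal expectations. Products of window means are $O(\log(NW)/W)$. With probability at least $1-1/W$, all correlations therefore change by less than
$$
\delta=\frac CW\Big(\sqrt{h\log(NW)}+\log(NW)\Big).
$$
Theorem 1, applied to the first window, gives (3.5). ∎

### A.7 Proof of Proposition 3: The Threshold

Label the stocks $o,1,2,p$. Let $U$, $V$ and the $z_i$ be independent standard Gaussian white noises, and set
$$
\begin{aligned}
r_{o,s}&=3U_s+z_{o,s}, & r_{1,s}&=U_s+\tfrac12V_s+\sigma z_{1,s},\\
r_{2,s}&=U_s+\tfrac12V_s+z_{2,s}, & r_{p,s}&=\tfrac15V_s+z_{p,s}+\beta z_{2,s-1}.
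\end{aligned}
$$
The only nonzero lag correlation is $\operatorname{Corr}(r_{p,s},r_{2,s-1})$. Choose $\beta=O(\lambda)$ to make it equal to $\lambda$.

Write $\rho=\rho_{p2}$, which is about $0.065$. Choose $\sigma=1-O(\lambda^2)$ so that
$$
\rho_{p1}=\rho(1+\lambda^2/4).
$$
After standardization, these markets are regular with fixed constants. As in Section A.4, the population Pearson tree joins $o$ to both $1$ and $2$. It joins $p$ to $1$, and so selects $\{o,1\}$.

Every pair other than $\{p,2\}$ is white noise. For those pairs, the population value of $\sqrt{\omega_e/(1-\omega_e)}$ is $|\rho_e|$.

For the pair $\{p,2\}$, the population regression has zero coefficients in the equation for stock $2$. The residual variance of $p$ is $1-\lambda^2/(1-\rho^2)$, and the other entries of the covariance matrix are unchanged. The residual correlation is therefore
$$
\rho_*=\rho\Big(1-\frac{\lambda^2}{1-\rho^2}\Big)^{-1/2}\ge\rho(1+\lambda^2/2).
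$$
Only $h=0$ contributes to the forecast error of stock $2$, so $\omega_{p\to2}=\rho_*^2/(1+\rho_*^2)$. The transformed GFEVD weight of $\{p,2\}$ is thus at least $\rho_*$, and it equals $\rho+o(1)$. The population GFEVD tree joins $p$ to $2$ and selects $\{o,2\}$.

Both population trees have margins of at least $c\lambda^2$. The estimated weights are locally Lipschitz functions of finitely many sample moments, so their errors are $O_p(W^{-1/2})=o_p(\lambda^2)$. Both sample trees agree with their population versions with probability tending to one. ∎
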